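\documentclass{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cM}{\mathcal M}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Opt}{Opt}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Switching mean-field games with multivalued instants]{A switching mean-field game on networks with multivalued optimal instants: existence, regularity and convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the switching mean-field game of Bagagiolo and Marzufero, in which each agent chooses a path in a finite acyclic network and the instants at which it moves. Equilibria were known to exist when the optimal switching instants are unique and increase with the decision instant. We remove both assumptions. If the costs are lower semicontinuous in time, continuous in the mass, and blow up for instantaneous switches, the time-grid approximations converge along subsequences to equilibria. We then describe the equilibria. When the optimal instants increase with the decision instant, real-analytic costs force piecewise constant masses, whereas smooth costs can produce any compactly supported law for a switching instant. For semiconcave costs with a Lipschitz, strongly monotone local congestion term, the masses are Lipschitz before the final time. Strict Lasry--Lions monotonicity gives uniqueness of the masses. Under strong monotonicity the approximations converge in $L^2$ with order $1/2$ for Lipschitz costs, and with order $1$ for semiconcave costs with Lipschitz local congestion. Both orders are sharp.
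\end{abstract}

\maketitle

\section{Introduction}

In an optimal visiting problem an agent must reach each of $N$ targets, in an order of its own choosing, before a time $T$. Its progress is recorded by a string in $\{0,1\}^N$, so a visiting schedule is a directed path in the $N$-cube together with an increasing sequence of switching instants. Bagagiolo and Marzufero \cite{BM} introduced the corresponding game for a continuum of agents. An agent that arrives at a node $p$ at time $t$ selects the next node $q$ and the time $\tau>t$ at which it will move there. The price of this decision depends on the evolution $\rho$ of the masses on the nodes, and tends to infinity as $\tau-t\to0$.

Theorem 5.1 of \cite{BM} provides $\ep$-equilibria, in which the optimal instants are rounded to a grid of step $\ep$. Theorem 6.1 of \cite{BM} obtains an exact, piecewise constant equilibrium as $\ep\to0$. Both assume that the map $\varphi_{p,q}$, which sends a decision instant to the corresponding optimal switching instants, is increasing. The second also assumes that this map is single-valued. The multivalued case and uniqueness are left open in \cite[\S6.1, \S6.2]{BM}, and no error estimate is given there.

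Theorem \ref{exist} below gives the passage to the limit with no assumption on $\varphi_{p,q}$, on every finite acyclic network. The limit solves the mean-field system of \cite{BM} once the fractions of switching agents are understood as measures (Proposition \ref{euler}).

Our main concern is what these equilibria look like. Suppose first that $\varphi_{p,q}$ is increasing, as in \cite{BM}. If the costs are real-analytic in time, all equilibria are piecewise constant (Theorem \ref{analytic}), so the conclusion of \cite{BM} holds in its original form without single-valuedness. For $C^\infty$ costs this fails: already with two targets, any probability with compact support in $(0,T)$, a Cantor measure for instance, is the law of the first switching instant in the unique equilibrium of some game (Theorem \ref{universal}).

A different behavior appears when the agents pay at each moment for the crowding of their current node. If this congestion term is Lipschitz and strongly monotone, and the rest of the cost is semiconcave in time, then every equilibrium is Lipschitz on $[0,T)$ and has bounded fluxes there (Theorem \ref{lipschitz}). Unless nobody moves before $T$, some set $\varphi_{p,q}(0)$ then has positive measure. Thus the single-valuedness assumption excludes all nontrivial games of this natural class.

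As for uniqueness, the Lasry--Lions condition \cite{LL} applies once it is written for distributions of whole schedules. In its strong form it also yields the error bound $O(\sqrt\ep)$ for Lipschitz costs, and $O(\ep)$ for semiconcave costs with Lipschitz local congestion (Theorem \ref{rates}). Neither order can be improved. Costs that merely increase with the masses do not guarantee uniqueness (Example \ref{nonunique}).

The model of \cite{BM} grew out of work on tourist flows and visiting problems \cite{BFMP,BFM}; see also \cite{BMP}. Describing an equilibrium by a probability on strategies goes back to Mas-Colell \cite{MC}, and Khan \cite{Kh} treated semicontinuous payoffs. In mean-field games this is the Lagrangian approach of \cite{CC}, used on networks in \cite{AMMT} and for abstract pairwise interactions in \cite{MPS}. Our existence and uniqueness proofs adapt these ideas and those of \cite{LL}, and we claim no new fixed-point principle. What those works do not supply is the structure of the equilibria of this game and the error of its grid approximation.

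Mixed or relaxed equilibria occur in other stopping and switching games \cite{Be,LWY}. Transport on networks with the cost $1/(\tau-t)$ is studied in \cite{DJK}, where flux bounds are imposed as constraints; here they follow from equilibrium. Convergence rates for first-order games in Euclidean space are proved in \cite{MO} under displacement monotonicity. Finally, we borrow two principles from the study of interaction energies: analyticity restricts the support of a minimizer (see for instance \cite{BGMPV}), and second-order information at the minima of a potential bounds its density (compare \cite{CDM}).

Section \ref{s2} states the problem, and Section \ref{s3} treats a single agent facing a given mass. Section \ref{s4} defines equilibria and gives their continuity equations. Section \ref{s5} concerns the grid approximation. Section \ref{s6} contains the main theorems, and Appendix \ref{app} gives examples on their sharpness.

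\section{The switching problem on an acyclic network}\label{s2}

Let $\cI$ be the node set of a finite directed acyclic graph, and let $\cI_p$ be the set of successors of $p$. The node $p$ is \emph{terminal} if $\cI_p=\emptyset$. Let $k_p$ be the largest number of edges of a path ending at $p$, and put $k=(k_p)_{p\in\cI}$ and $N=\max_pk_p\ge1$. Then
\begin{equation}\label{level}
k_q-k_p\ge1\qquad\text{if }q\in\cI_p.
\end{equation}
The network of \cite{BM} is $\{0,1\}^N$, where an edge changes one $0$ into a $1$.

We write $e_p$ for the standard basis of $\R^\cI$, $|\cdot|$ for the Euclidean norm, and $\Delta\subset\R^\cI$ for the simplex of probability vectors. An initial distribution $\rho^0\in\Delta$ is fixed. Mass evolutions belong to $X=L^2((0,T),\Delta)$, and $\|\cdot\|$ is the $L^2$ norm.

A pair $(p,t)$ is \emph{final} if $p$ is terminal or $t=T$. A \emph{control} from $(p_0,t_0)$ is a sequence $\omega=(p_i,t_i)_{i=0}^r$, $r\ge0$, such that
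\[
p_i\in\cI_{p_{i-1}},\qquad t_0<t_1<\dots<t_r\le T,\qquad (p_r,t_r)\text{ is final}.
\]
Its \emph{route} is $(p_0,\dots,p_r)$ and its \emph{time vector} is $\mathbf t=(t_1,\dots,t_r)$. Its cost is
\[
J(\omega,\rho)=\sum_{i=1}^rC(p_{i-1},p_i,t_{i-1},t_i,\rho)+\tilde C(p_r,t_r,\rho).
\]
The value $V(p,t,\rho)$ is the infimum of $J(\cdot,\rho)$ over the controls from $(p,t)$. Throughout the paper we assume the following.
\begin{itemize}
\item[(A1)] $\tilde C$ is bounded. The cost $C(p,q,t,\tau,\rho)$ is nonnegative, is bounded on $\{\tau-t\ge d\}$ for every $d>0$, and tends to $+\infty$ as $\tau-t\to0$, uniformly in all the variables.
\item[(A2)] For each $\rho$, the costs $C$ and $\tilde C$ are lower semicontinuous in the time variables. If $\rho_n\to\rho$ in $X$, then $\tilde C(\cdot,\rho_n)\to\tilde C(\cdot,\rho)$ uniformly, and $C(\cdot,\rho_n)\to C(\cdot,\rho)$ uniformly on $\{\tau-t\ge d\}$ for every $d>0$.
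\end{itemize}

\begin{remark}
In \cite[\S2]{BM}, hypothesis $(i)$ asks that $C$ be bounded and Lipschitz in $(t,\rho)$ away from $\tau=t$. Hypothesis $(ii)$ asks that $C$ decrease in $\tau$ and blow up uniformly. The final cost is Lipschitz and independent of $\rho$. These conditions imply (A1)--(A2) when $C$ is right-continuous in $\tau$. Continuity in $\tau$ is used in \cite[Remark 2]{BM}, and some such condition is necessary (Example \ref{lsc}). Hypotheses $(iii)$ and $(iv)$ of \cite{BM} are conventions, which our formulation respects. Hypothesis $(v)$ is condition (O) below; we assume it only where we say so.
\end{remark}

\section{The single-agent problem with fixed mass $\rho$}\label{s3}

We omit $\rho$ from the notation when it is fixed. Separating the first switch from the others gives, as in \cite[Proposition 2]{BM},
\begin{equation}\label{dpp}
V(p,t)=\begin{cases}\displaystyle\inf_{q\in\cI_p,\ \tau\in(t,T]}\{C(p,q,t,\tau)+V(q,\tau)\}&\text{if $(p,t)$ is not final},\\ \tilde C(p,t)&\text{if $(p,t)$ is final}.\end{cases}
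\end{equation}
This determines $V$ by backward induction on $k_p$. Let $P(p,t)$ be the set of minimizing pairs $(q,\tau)$ in \eqref{dpp}. Let $\varphi_{p,q}(t)$ be the set of minimizing $\tau$ when $q$ is fixed. The ordering hypothesis of \cite{BM} reads as follows.
\begin{itemize}
\item[(O)] For every $\rho$ and every edge $(p,q)$, if $t<t'$, $\tau\in\varphi_{p,q}(t)$, $\tau'\in\varphi_{p,q}(t')$ and $\tau,\tau'<T$, then $\tau<\tau'$.
\end{itemize}
For any control we have
\[
J(\omega)-V(p_0,t_0)=\sum_{i=1}^r\big[C(p_{i-1},p_i,t_{i-1},t_i)+V(p_i,t_i)-V(p_{i-1},t_{i-1})\big],
\]
and each summand is nonnegative. Hence
\begin{equation}\label{steps}
\omega\text{ is optimal}\iff(p_i,t_i)\in P(p_{i-1},t_{i-1})\text{ for }i=1,\dots,r.
\end{equation}
In that case $t_i\in\varphi_{p_{i-1},p_i}(t_{i-1})$ for every $i$.

Let $\Omega_d$ be the set of controls with $t_0=0$ and $t_i-t_{i-1}\ge d$ for all $i$. It is a finite disjoint union, indexed by the routes, of compact convex sets of time vectors. Let $\Opt(\rho)$ be the set of controls with $t_0=0$ and $J(\omega,\rho)=V(p_0,0,\rho)$. The minimal waiting time in the next lemma was observed in \cite[Remark 2]{BM}.

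\begin{lemma}\label{closed}
There is $h\in(0,T]$ such that, for every $\rho\in X$, the set $\Opt(\rho)$ is a compact subset of $\Omega_h$ and contains a control from each $(p,0)$. If $\rho_n\to\rho$, $\omega_n\in\Opt(\rho_n)$ and $\omega_n\to\omega$, then $\omega\in\Opt(\rho)$.
\end{lemma}

\begin{proof}
Put $B_0=\sup|\tilde C|$ and $B_1=B_0+\sup C(p,q,0,T,\rho)$. A single switch at time $T$, or no switch if $p$ is terminal, shows that $V(p,0,\rho)\le B_1$. Choose $h$ such that $C>B_0+B_1+1$ whenever $\tau-t<h$. Controls from time $0$ outside $\Omega_h$ then cost more than $B_1+1$. On the compact set $\Omega_h$ the function $J(\cdot,\rho)$ is lower semicontinuous, and the first assertion follows.

By (A2), $J(\cdot,\rho_n)\to J(\cdot,\rho)$ uniformly on $\Omega_h$. So for every $\omega'\in\Omega_h$ with the same initial node as $\omega$,
\[
J(\omega,\rho)\le\liminf_nJ(\omega_n,\rho_n)\le\lim_nJ(\omega',\rho_n)=J(\omega',\rho).\qedhere
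\]
\end{proof}

We fix such an $h$ and put $\Gamma=\Omega_{h/2}$. An agent using $\omega\in\Gamma$ has position $x^\omega(t)=e_{p_i}$ for $t_i\le t<t_{i+1}$, where $t_{r+1}=+\infty$. If $\omega$ and $\omega'$ have the same route, their positions differ only between corresponding switching instants. Therefore
\begin{equation}\label{holder}
\|x^\omega-x^{\omega'}\|^2\le2\sum_i|t_i-t_i'|.
\end{equation}

Some of our results concern costs with the following structure.
\begin{itemize}
\item[(S)] There are $K,L\ge0$ such that, on $\Gamma\times X$,
\[
J(\omega,\rho)=J_0(\omega,\rho)+\int_0^T\langle f(s,\rho(s)),x^\omega(s)\rangle\,ds.
\]
Here $J_0-\frac K2|\mathbf t|^2$ is concave in $\mathbf t$ for each route and each $\rho$, and $f:[0,T]\times\Delta\to\R^\cI$ satisfies $|f(s,x)-f(s',x')|\le L(|s-s'|+|x-x'|)$.
\end{itemize}
The typical case is
\begin{equation}\label{model}
C=c(p,q,t,\tau,\rho)+\int_t^\tau f_p(s,\rho(s))\,ds,\qquad
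\tilde C=\tilde c(p,t,\rho)+\int_t^Tf_p(s,\rho(s))\,ds,
\end{equation}
where $\tilde c$, and $c$ on $\{\tau-t\ge h/2\}$, have second time derivatives bounded uniformly in $\rho$. The \emph{local congestion} $f_p$ is the price per unit time of staying at $p$; the choice $f=0$ is allowed. With $g(s)=f(s,\rho(s))$ we have
\begin{equation}\label{primitive}
\int_0^T\langle g,x^\omega\rangle\,ds=\int_0^Tg_{p_r}\,ds+\sum_{i=1}^r\int_0^{t_i}(g_{p_{i-1}}-g_{p_i})\,ds.
\end{equation}
Since $\rho$ may jump, (S) does not make $J$ itself semiconcave.

\section{On the continuity equations for measure-valued flows}\label{s4}

A \emph{plan} is a Borel probability $\eta$ on $\Gamma$ under which $p_0$ has law $\rho^0$. It generates the right-continuous mass evolution
\[
\rho^\eta(t)=\int_\Gamma x^\omega(t)\,d\eta(\omega).
\]
The set of plans is compact for weak convergence. The map $\eta\mapsto\rho^\eta\in X$ is continuous, because
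\[
\|\rho^\eta-\rho^{\eta'}\|^2=\iint\langle x^\omega,x^{\omega'}\rangle_{L^2}\,d(\eta-\eta')(\omega)\,d(\eta-\eta')(\omega')
\]
and the integrand is continuous by \eqref{holder}.

\begin{definition}
A function $\rho\in X$ is an \emph{equilibrium} if $\rho=\rho^\eta$ for a plan $\eta$ concentrated on $\Opt(\rho)$. We call $\eta$ an \emph{equilibrium plan}.
\end{definition}

If the maps $\varphi_{p,q}$ are single-valued, each route carries at most one optimal control. An equilibrium is then a finite convex combination of optimal evolutions, as in \cite[\S6]{BM}.

We now write the mean-field system in a form that makes sense in general. To each edge $(p,q)$ we attach a finite nonnegative measure $\mu_{pq}$ on $\{(s,t):0\le s<t\le T\}$. It counts the agents that decide at time $s$ to cross the edge at time $t$. Let $d_{pq}$ be its first marginal and let the \emph{flux} $j_{pq}$ be its second marginal. The decision-making agents at $p$ are described by
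\[
\rho_p^{\rm dm}=\rho_p^0\,\delta_0+\sum_{p':\,p\in\cI_{p'}}j_{p'p}\big|_{(0,T)}.
\]
The system consists of \eqref{dpp}, with the mass $\rho$, and
\begin{equation}\label{system}
\begin{cases}
(q,t)\in P(p,s)&\text{for $\mu_{pq}$-a.e. }(s,t),\\[2pt]
\sum_{q\in\cI_p}d_{pq}=\rho_p^{\rm dm}&\text{for nonterminal }p,\\[2pt]
\rho(t)=\rho^0+\sum_{(p,q)}j_{pq}((0,t])\,(e_q-e_p)&\text{for }t\in[0,T].
\end{cases}
\end{equation}

\begin{proposition}\label{euler}
A function $\rho\in X$ is an equilibrium if and only if there are measures $\mu_{pq}$ such that \eqref{system} holds.
\end{proposition}

\begin{proof}
Let $\eta$ be an equilibrium plan. A control uses an edge $(p,q)$ at most once. Let $\mu_{pq}$ be the image of $\eta$, restricted to the controls using that edge, under the corresponding pair $(t_{i-1},t_i)$. The first line of \eqref{system} follows from \eqref{steps}. The second holds because a control reaching a nonfinal pair takes exactly one decision there. The third is the integral of the identity $x^\omega(t)=e_{p_0}+\sum_{i\ge1:\,t_i\le t}(e_{p_i}-e_{p_{i-1}})$.

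Conversely, the second line of \eqref{system} lets us disintegrate
\[
\mu_{pq}(ds,dt)=\rho_p^{\rm dm}(ds)\,\lambda_{pq}(s,dt),\qquad\sum_{q\in\cI_p}\lambda_{pq}(s,(s,T])=1.
\]
Start at $(p,0)$ with probability $\rho^0_p$, and move from each nonfinal $(p,s)$ to $(q,t)$ with law $\lambda_{pq}(s,dt)$. This Markov chain stops after at most $N$ steps and produces a random control. Suppose that its steps along the edges entering $p$ are distributed according to the measures $\mu_{p'p}$. Then its arrivals at $p$ before $T$ are distributed according to $\rho_p^{\rm dm}$, and so its steps leaving $p$ are distributed according to the $\mu_{pq}$. By induction on $k_p$ this holds for all edges. The first line of \eqref{system} and \eqref{steps} show that the law $\eta$ of the control is concentrated on $\Opt(\rho)$. The third line gives $\rho^\eta=\rho$.
\end{proof}

The kernels $\lambda_{pq}$ replace the fractions $\lambda_{i,j}$ of \cite[\S4]{BM}.

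\section{The approximated problem and its accuracy}\label{s5}

Let $\ep=T/m\le h/4$ with $m\in\mathbb N$. A \emph{rounding} of $\omega\in\Omega_h$ is a control $\tilde\omega$ with the same route and with instants $\tilde t_i\in\ep\mathbb Z$ such that $|\tilde t_i-t_i|<\ep$. Instants already on the grid, in particular $0$ and $T$, do not move, and $\tilde\omega\in\Gamma$. The rounding is \emph{nearest} if $|\tilde t_i-t_i|\le\ep/2$ for all $i$.

\begin{definition}
A function $\rho_\ep\in X$ is an \emph{$\ep$-equilibrium} if $\rho_\ep=\rho^{\eta_\ep}$ for a plan $\eta_\ep$ concentrated on roundings of elements of $\Opt(\rho_\ep)$.
\end{definition}

This is the approximation of \cite[\S5.1]{BM}, with the convexification described there read as a mixture of rounded optimal controls. We allow rounding in either direction, so that our estimates do not depend on the rule chosen. An $\ep$-equilibrium is constant on each open cell of the grid. The next proposition extends \cite[Theorem 5.1]{BM} to our hypotheses, by the same fixed-point strategy.

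\begin{proposition}\label{grid}
For every $\ep=T/m\le h/4$ there is an $\ep$-equilibrium that uses only nearest roundings.
\end{proposition}

\begin{proof}
The plans concentrated on controls with all instants on the grid form a finite-dimensional compact convex set $\Sigma$. For $\eta\in\Sigma$, let $\Psi(\eta)\subset\Sigma$ be the set of plans concentrated on nearest roundings of elements of $\Opt(\rho^\eta)$. It is convex, and it is nonempty by Lemma \ref{closed}.

Let $\eta_n\to\eta$, $\eta_n'\in\Psi(\eta_n)$ and $\eta'_n\to\eta'$. If $\eta'(\{\tilde\omega\})>0$, then for large $n$ the control $\tilde\omega$ is a nearest rounding of some $\omega_n\in\Opt(\rho^{\eta_n})$. By Lemma \ref{closed}, a subsequence of $\omega_n$ converges to some $\omega\in\Opt(\rho^\eta)$, and $\tilde\omega$ is a nearest rounding of $\omega$. Thus $\Psi$ has closed graph, and Kakutani's theorem \cite{Ka} gives a fixed point.
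\end{proof}

We measure the accuracy of a plan by its mean excess cost, often called exploitability:
\[
E(\eta)=\int_\Gamma\big[J(\omega,\rho^\eta)-V(p_0,0,\rho^\eta)\big]\,d\eta(\omega).
\]
Say that $J$ is \emph{$\ell$-Lipschitz in time} if $|J(\omega,\rho)-J(\omega',\rho)|\le\ell\sum_i|t_i-t_i'|$ for all $\rho$ and all $\omega,\omega'\in\Gamma$ with the same route.

\begin{lemma}\label{excess}
Let $\eta_\ep$ be the plan of an $\ep$-equilibrium. If $J$ is $\ell$-Lipschitz in time, then $E(\eta_\ep)\le N\ell\ep$. If {\rm(S)} holds, then $E(\eta_\ep)\le\frac12N(K+2L)\ep^2$.
\end{lemma}

\begin{proof}
It suffices to bound $J(\tilde\omega,\rho_\ep)-J(\omega,\rho_\ep)$ when $\tilde\omega$ is a rounding of $\omega\in\Opt(\rho_\ep)$. The first bound is then immediate.

Assume (S). Fix the route, regard $J(\cdot,\rho_\ep)$ as a function of the time vector, and put $\mathbf d=\tilde{\mathbf t}-\mathbf t$. For each $i$, either $d_i=0$, or $t_i$ is interior to a cell having $\tilde t_i$ as an endpoint. Hence there is $\delta>0$ such that, for $s\in[-\delta,1]$, the vector $\mathbf t+s\mathbf d$ defines a control in $\Gamma$ and each of its coordinates stays in one closed cell.

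Inside a cell $\rho_\ep$ is constant, so the integrands $g_{p_{i-1}}-g_{p_i}$ in \eqref{primitive} are $2L$-Lipschitz there. It follows that
\[
\chi(s)=J(\mathbf t+s\mathbf d)-\tfrac12(K+2L)|\mathbf d|^2s^2
\]
is concave on $[-\delta,1]$. Concavity and the optimality of $\mathbf t$ give, for $0<s<\delta$,
\[
\chi(1)-\chi(0)\le\frac{\chi(0)-\chi(-s)}s\le\tfrac12(K+2L)|\mathbf d|^2s.
\]
Letting $s\to0$ gives $\chi(1)\le\chi(0)$. Since $|\mathbf d|^2\le N\ep^2$, the second bound follows.
\end{proof}

\section{On the limit $\ep\to0$: existence, structure and uniqueness of equilibria}\label{s6}

\begin{theorem}\label{exist}
Assume {\rm(A1)--(A2)}. Every sequence of $\ep_n$-equilibria with $\ep_n\to0$ has a subsequence that converges in $L^2$ to an equilibrium. In particular, for every $\rho^0\in\Delta$ an equilibrium exists, and the system \eqref{dpp}, \eqref{system} has a solution.
\end{theorem}

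\begin{proof}
Let $\rho_n=\rho^{\eta_n}$ be the given sequence. Move each of the finitely many atoms of $\eta_n$ to an element of $\Opt(\rho_n)$ of which it is a rounding. We obtain a plan $\hat\eta_n$ supported in $\Opt(\rho_n)$, and \eqref{holder} gives $\|\rho^{\hat\eta_n}-\rho_n\|\le\sqrt{2N\ep_n}$. Along a subsequence $\hat\eta_n$ converges weakly to a plan $\eta$, and so $\rho_n\to\rho^\eta$ in $L^2$. Each point of $\supp\eta$ is a limit of points of $\supp\hat\eta_n$. By Lemma \ref{closed} it lies in $\Opt(\rho^\eta)$, so $\rho^\eta$ is an equilibrium. The last assertion follows from Propositions \ref{grid} and \ref{euler}.
\end{proof}

\subsection{Analytic and smooth costs}

We use the curve selection lemma \cite{Lo} in the following form. If $Z\subset\R^n$ is semianalytic and $y$ is an accumulation point of $Z$, there is a real-analytic curve $\gamma:(-\delta,\delta)\to\R^n$ with $\gamma(0)=y$ and $\gamma(s)\in Z\setminus\{y\}$ for $0<s<\delta$.

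\begin{theorem}\label{analytic}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(O)}. Suppose that, for each $\rho$, the functions $C(p,q,\cdot,\cdot,\rho)$ and $\tilde C(p,\cdot,\rho)$ extend real-analytically to neighborhoods of $\{0\le t<\tau\le T\}$ and $[0,T]$ respectively. Then $\Opt(\rho)$ is finite for every $\rho$. Consequently every equilibrium is piecewise constant, with finitely many pieces.
\end{theorem}

\begin{proof}
Fix $\rho$ and a route with $r\ge1$ edges. We treat separately the controls with $t_r=T$, for which we put $n=r-1$, and those with $t_r<T$, for which we put $n=r$. We may assume $n\ge1$. In either case the free instants range over the open set $U=\{0<t_1<\dots<t_n<T\}$. The optimal ones form the set
\[
Z=\{\mathbf t\in U:H(\mathbf t)=0\},\qquad H=J-V(p_0,0).
\]
By Lemma \ref{closed}, $H$ extends analytically near each point of $\overline Z$, so $Z$ is semianalytic. The same lemma shows that any point of $\overline Z\setminus U$ has last coordinate $T$.

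Let $\mathbf t\ne\mathbf t'$ be in $Z$, and let $i$ be the first index at which they differ, say $t_i<t_i'$. By \eqref{steps} and (O), $t_l<t'_l$ for $i\le l\le n$. Thus $Z$ is totally ordered for the componentwise order, and so is $\overline Z$. In particular, $\sigma(\mathbf t)=t_1+\dots+t_n$ is injective on $\overline Z$.

Suppose that $Z$ is infinite. Its accumulation points form a nonempty compact set; let $y$ minimize $\sigma$ on it. Take a curve $\gamma$ as in the selection lemma. Since $\gamma$ is analytic and nonconstant, each $\gamma(s)$ with $0<s<\delta$ is an accumulation point of $Z$. If $y_n=T$, then $\gamma_n(s)<y_n$, and the total order gives $\sigma(\gamma(s))<\sigma(y)$. This contradicts the choice of $y$.

Hence $y\in U$. The analytic function $H\circ\gamma$ vanishes for small $s>0$, so $\gamma(s)\in Z$ for small $s$ of both signs. Among all nonconstant analytic germs $\gamma:(\R,0)\to(Z,y)$, choose one for which $\sigma\circ\gamma-\sigma(y)$ vanishes to the least order $d$. This order is finite because $\sigma$ is injective on $Z$. After an analytic change of parameter,
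\[
\sigma(\gamma(s))-\sigma(y)=\pm s^d.
\]
If $d$ is even, injectivity gives $\gamma(s)=\gamma(-s)$, so $\gamma(s)=\beta(s^2)$ for an analytic germ $\beta$. Then $H\circ\beta$ vanishes on one side of $0$, hence on both. So $\beta$ is a germ in $Z$ of order $d/2$, which is impossible. If $d$ is odd, $\gamma$ passes through accumulation points of $Z$ at which $\sigma<\sigma(y)$, which is also impossible. Therefore $Z$ is finite.
\end{proof}

Analyticity cannot be weakened to smoothness. To show this we use the network with two targets, which we call \emph{the square}. Its nodes are $o=(0,0)$, $a=(1,0)$, $b=(0,1)$ and $\bar p=(1,1)$. On the square we always take
\[
T=1,\qquad\rho^0=e_o,\qquad\tilde C(\bar p,t)=1-t,\qquad\tilde C(p,t)=M\quad\text{for }p\ne\bar p.
\]
The constant $M$ is so large that, for every $\rho$, controls from $(o,0)$ that miss $\bar p$ are not optimal. When $C$ decreases in $\tau$, an optimal control reaches $\bar p$ exactly at time $1$. It is then specified by its middle node and its first switching instant $t\in(0,1)$. We write
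\[
W(t)=\frac1t+\frac1{1-t}=\frac1{t(1-t)}.
\]

\begin{theorem}\label{universal}
Let $\nu$ be a Borel probability with compact support in $(0,1)$. There are costs on the square, $C^\infty$ in time and satisfying {\rm(A1)}, {\rm(A2)} and all the hypotheses of \cite[\S2]{BM}, including {\rm(O)}, with the following property. The game has exactly one equilibrium plan, and under it the first switching instant has law $\nu$. In particular $\rho_o(t)=\nu((t,1])$. If $\nu$ has finite support, the costs can be taken real-analytic in time.
\end{theorem}

\begin{proof}
Choose $Q\in C^\infty(\R)$ with $Q(0)=Q(1)=1$ and $Q=0$ on $\supp\nu$. Then $R=(Q^2-1)W$ extends smoothly to $[0,1]$. If $\supp\nu$ is finite, we take a polynomial $Q$, and then $R$ is a polynomial. With $\kappa(s)=e^{-s^2}$, put
\[
\Phi(t,\rho)=\int_0^1\kappa'(t-s)\big[\nu((s,1])-\rho_o(s)\big]\,ds.
\]
This function is analytic in $t$ and Lipschitz in $(t,\rho)$, and $|\Phi|\le1$. Let $A=1+\max_{[0,1]}|R|$ and define
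\begin{align*}
C(o,a,t,\tau,\rho)&=C(o,b,t,\tau,\rho)=\frac1{\tau-t},\\
C(a,\bar p,t,\tau,\rho)&=\frac1{\tau-t}+A+R(t)+\Phi(t,\rho),\\
C(b,\bar p,t,\tau,\rho)&=C(a,\bar p,t,\tau,\rho)+1.
\end{align*}
Conditions (A1)--(A2) and hypotheses $(i)$--$(ii)$ of \cite{BM} clearly hold.

We check (O). On the edges entering $\bar p$ the optimal instant is always $1$, so there is nothing to prove, and $V(q,\cdot)$ is smooth on $[0,1)$ for $q=a,b$. Let $t<t'$, and let $\tau\in\varphi_{o,q}(t)$ and $\tau'\in\varphi_{o,q}(t')$ be less than $1$. If $\tau'<\tau$, adding the two optimality inequalities gives
\[
\frac1{\tau-t}+\frac1{\tau'-t'}\le\frac1{\tau'-t}+\frac1{\tau-t'},
\]
which contradicts the strict convexity of $s\mapsto1/s$. If $\tau'=\tau$, the first-order conditions give $(\tau-t)^{-2}=\partial_\tau V(q,\tau)=(\tau-t')^{-2}$, which is also false. Thus (O) holds.

For every $\rho$, the optimal controls from $(o,0)$ are those that pass through $a$, end at time $1$, and have a first switching instant minimizing $Q^2W+\Phi(\cdot,\rho)$ on $(0,1)$. Suppose that $\rho$ is generated by a plan whose first switching instant has law $\nu'$. Then $\rho_o(s)=\nu'((s,1])$, and integration by parts gives
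\[
\Phi(t,\rho)=\int\kappa(t-s)\,d(\nu'-\nu)(s).
\]
For $\nu'=\nu$ this vanishes. Since $Q^2W\ge0$ vanishes on $\supp\nu$, we obtain an equilibrium plan.

Conversely, if $\nu'$ comes from an equilibrium plan, optimality gives
\[
0\ge\int(Q^2W+\Phi)\,d(\nu'-\nu)=\int Q^2W\,d\nu'+\iint\kappa(t-s)\,d(\nu'-\nu)(s)\,d(\nu'-\nu)(t).
\]
The Fourier transform of $\kappa$ is strictly positive, so the double integral is positive unless $\nu'=\nu$. Hence $\nu'=\nu$.
\end{proof}

Thus, without single-valuedness, the hypotheses of \cite{BM} do not guarantee a piecewise constant equilibrium. Nor is it enough to consider fluxes made of a density and Dirac masses, the form suggested in \cite[\S6.1]{BM}, since $\nu$ may be singular continuous. General measures are needed in \eqref{system}.

\subsection{Local congestion}

We call $f$ \emph{strongly monotone} if there is $\alpha>0$ such that
\begin{equation}\label{strong}
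\langle f(t,x)-f(t,y),x-y\rangle\ge\alpha|x-y|^2\qquad\text{for }t\in[0,T],\ x,y\in\Delta.
\end{equation}
In the next theorem $f$ need not be a gradient, and $J_0$ need not be monotone in $\rho$.

\begin{theorem}\label{lipschitz}
Assume {\rm(A1)}, {\rm(A2)} and {\rm(S)}. Let $\eta$ be an equilibrium plan, with mass $\rho=\rho^\eta$ and fluxes $j_{pq}$.
\begin{itemize}
\item[(a)] Suppose that \eqref{strong} holds, and put $\Lambda=(L+K|k|)/\alpha$. Then $\rho$ is $\Lambda$-Lipschitz on $[0,T)$, and $\sum_{(p,q)}j_{pq}\le|k|\Lambda\,dt$ as measures on $(0,T)$. If a positive mass switches before $T$, then $\rho$ is not constant on $[0,T)$, and some $\varphi_{p,q}(0)$ contains a set of positive Lebesgue measure.
\item[(b)] Suppose instead that each $f_p$ depends only on $(t,x_p)$ and is nondecreasing in $x_p$. Then each function $t\mapsto f_p(t,\rho_p(t))$ is $(L+NK)$-Lipschitz on $[0,T)$.
\end{itemize}
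\end{theorem}

\begin{proof}
\emph{Step 1 (densities).} Put $g(t)=f(t,\rho(t))$, and consider the finite measure $\xi=dt+\sum j_{pq}$ on $(0,T)$. By \eqref{system}, $\rho$ has bounded variation, with derivative $D\rho=\sum(e_q-e_p)j_{pq}$. So $g$ has bounded variation and $|Dg|\le L(dt+|D\rho|)$. We can therefore write
\[
dt=\theta_0\,\xi,\qquad j_{pq}=\theta_{pq}\,\xi,\qquad D\rho=v\,\xi,\qquad Dg=w\,\xi,
\]
where $\theta_0,\theta_{pq}\ge0$ and
\begin{equation}\label{div}
v=\sum_{(p,q)}\theta_{pq}(e_q-e_p).
\end{equation}
By the Lebesgue--Besicovitch differentiation theorem \cite[\S1.7]{EG}, at $\xi$-almost every $u$ each of these densities is the limit of its $\xi$-averages over $I_s=[u-s,u+s]$ as $s\to0$.

Call an edge \emph{active} at $u$ if $\theta_{pq}(u)>0$. The measure $j_{pq}$ is concentrated on the compact set of instants at which some element of $\Opt(\rho)$ crosses $(p,q)$. Hence, for $\xi$-almost every $u$, every active edge is crossed at time $u$ by an optimal control. Fix $u\in(0,T)$ with both properties; from now on all densities are evaluated at $u$. For all but countably many small $s$,
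\begin{equation}\label{increments}
D\rho(I_s)=\rho(u+s)-\rho(u-s),\qquad Dg(I_s)=g(u+s)-g(u-s).
\end{equation}

\emph{Step 2 (a second-order condition).} We claim that
\begin{equation}\label{edge}
w_q-w_p\le K\theta_0\qquad\text{for every active edge }(p,q).
\end{equation}
Take $\omega\in\Opt(\rho)$ crossing $(p,q)$ at time $u$. For $0<\delta<\min\{h/2,T-u\}$, replacing this one instant by $u\pm\delta$ gives controls $\omega^\pm\in\Gamma$. By optimality, (S) and \eqref{primitive},
\begin{align*}
0&\le J(\omega^+,\rho)+J(\omega^-,\rho)-2J(\omega,\rho)\\
&\le K\delta^2+\int_0^\delta\big[(g_p-g_q)(u+s)-(g_p-g_q)(u-s)\big]\,ds\\
&=\int_0^\delta\Big(\int_{I_s}(K\theta_0+w_p-w_q)\,d\xi\Big)\,ds.
\end{align*}
If $K\theta_0+w_p-w_q$ were negative at $u$, the inner integral would be negative for all small $s$. This proves \eqref{edge}.

\emph{Step 3 (proof of (a)).} By \eqref{level} and \eqref{div},
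\begin{equation}\label{flux}
\sum\theta_{pq}\le\sum\theta_{pq}(k_q-k_p)=\langle k,v\rangle\le|k||v|.
\end{equation}
Together with \eqref{edge}, this gives
\[
\langle w,v\rangle=\sum\theta_{pq}(w_q-w_p)\le K\theta_0|k||v|.
\]
On the other hand, \eqref{strong} and the Lipschitz continuity of $f$ in time give, whenever \eqref{increments} holds,
\[
\langle Dg(I_s),D\rho(I_s)\rangle\ge\alpha|D\rho(I_s)|^2-2sL|D\rho(I_s)|.
\]
Dividing by $\xi(I_s)^2$ and letting $s\to0$, we get $\langle w,v\rangle\ge\alpha|v|^2-L\theta_0|v|$. Hence $|v|\le\Lambda\theta_0$, and then $\sum\theta_{pq}\le|k|\Lambda\theta_0$ by \eqref{flux}. These inequalities hold $\xi$-almost everywhere. Therefore $|D\rho|\le\Lambda\,dt$ and $\sum j_{pq}\le|k|\Lambda\,dt$ on $(0,T)$. Since $\rho=\rho^0$ on $[0,h)$, the Lipschitz bound holds on $[0,T)$.

Suppose that a positive mass switches before $T$. Then $\langle k,\rho(T^-)-\rho^0\rangle\ge\sum j_{pq}((0,T))>0$, so $\rho$ is not constant. Moreover, for some edge $(p,q)$, the controls that begin with $(p,q)$ and have $t_1<T$ carry positive mass. The first switching instants of the optimal controls beginning with $(p,q)$ form a compact set $Y\subset\varphi_{p,q}(0)$, and $j_{pq}(Y\cap(0,T))>0$. By the flux bound, $Y$ has positive Lebesgue measure.

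\emph{Step 4 (proof of (b)).} Each $f_p$ is $L$-Lipschitz in $t$, and nondecreasing and Lipschitz in $x_p$. Dividing the increments \eqref{increments} by $\xi(I_s)$ and letting $s\to0$, we find
\begin{equation}\label{signs}
w_p\le L\theta_0\quad\text{if }v_p\le0,\qquad w_p\ge-L\theta_0\quad\text{if }v_p\ge0.
\end{equation}
From any node $p$, follow active edges forward until reaching a node $q$ with no active outgoing edge. This takes at most $N$ steps, possibly none, and $v_q\ge0$ by \eqref{div}. Then \eqref{edge} and \eqref{signs} give $w_p\ge w_q-NK\theta_0\ge-(L+NK)\theta_0$. Following active edges backward gives $w_p\le(L+NK)\theta_0$ in the same way. Thus $|Dg_p|\le(L+NK)\,dt$ on $(0,T)$.
\end{proof}

\begin{remark}
Part (b) covers degenerate congestion. For $f_p=x_p^\gamma$ with $\gamma\ge1$, it shows that $\rho$ is $1/\gamma$-H\"older on $[0,T)$. In part (a), Lipschitz cannot be improved to $C^1$ and the endpoint $T$ cannot be included (Example \ref{explicit}). The semiconcavity of $J_0$ cannot be replaced by Lipschitz continuity (Example \ref{kink}).
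\end{remark}

\subsection{On uniqueness and the rate of convergence}

For two plans put
\[
\cM(\eta,\eta')=\int_\Gamma\big[J(\omega,\rho^\eta)-J(\omega,\rho^{\eta'})\big]\,d(\eta-\eta')(\omega).
\]
Following \cite{LL}, we call the game \emph{strictly monotone} if $\cM(\eta,\eta')>0$ whenever $\rho^\eta\ne\rho^{\eta'}$ in $X$. For $\alpha>0$, we call it \emph{$\alpha$-monotone} if $\cM(\eta,\eta')\ge\alpha\|\rho^\eta-\rho^{\eta'}\|^2$ for all plans. If (S) holds with $J_0$ independent of $\rho$, then
\begin{equation}\label{bracket}
\cM(\eta,\eta')=\int_0^T\big\langle f(t,\rho^\eta)-f(t,\rho^{\eta'}),\rho^\eta-\rho^{\eta'}\big\rangle\,dt,
\end{equation}
so in that case \eqref{strong} implies $\alpha$-monotonicity.

\begin{theorem}\label{rates}
Assume {\rm(A1)--(A2)} and that the game is strictly monotone. Then there is exactly one equilibrium $\rho$, and any family of $\ep$-equilibria $\rho_\ep$ converges to it in $L^2$ as $\ep\to0$. Moreover:
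\begin{itemize}
\item[(a)] If the game is $\alpha$-monotone and $J$ is $\ell$-Lipschitz in time, then
\[
\|\rho_\ep-\rho\|\le\sqrt{N\ell\ep/\alpha}.
\]
\item[(b)] If the game is $\alpha$-monotone and {\rm(S)} holds, then
\[
\|\rho_\ep-\rho\|\le\ep\sqrt{\frac{N(K+2L)}{2\alpha}}.
\]
\item[(c)] If {\rm(S)} and \eqref{strong} hold with $J_0$ independent of $\rho$, then the bound in {\rm(b)} holds and
\[
\liminf_{\ep\to0}\frac{\|\rho_\ep-\rho\|}\ep\ge\frac{\|\rho'\|}{\sqrt{12}}.
\]
In every such game in which a positive mass switches before $T$ at equilibrium, the error is therefore exactly of order $\ep$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\eta^*$ be an equilibrium plan, which exists by Theorem \ref{exist}, and put $\rho=\rho^{\eta^*}$. Any plan $\eta$ has the same initial law as $\eta^*$. Hence
\[
\int J(\cdot,\rho)\,d(\eta-\eta^*)\ge0,\qquad\int J(\cdot,\rho^\eta)\,d\eta^*\ge\sum_p\rho_p^0\,V(p,0,\rho^\eta).
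\]
These two inequalities give
\begin{equation}\label{stability}
\cM(\eta,\eta^*)\le E(\eta).
\end{equation}
If $\eta$ is another equilibrium plan, then $E(\eta)=0$, and strict monotonicity gives $\rho^\eta=\rho$. The convergence of the whole family now follows from Theorem \ref{exist}. Parts (a) and (b) follow from \eqref{stability} with $\eta=\eta_\ep$ and from Lemma \ref{excess}.

In case (c) the game is $\alpha$-monotone by \eqref{bracket}, so (b) applies. By Theorem \ref{lipschitz}, $\rho\in H^1((0,T),\R^\cI)$. Let $\Pi_\ep$ be the orthogonal projection of $L^2$ onto the functions that are constant on each cell. For every $y\in H^1$,
\[
\lim_{\ep\to0}\ep^{-1}\|y-\Pi_\ep y\|=\|y'\|/\sqrt{12}.
\]
For $y\in C^1([0,T])$ this follows from Taylor's formula on each cell. It extends to $H^1$ by density, since $\|y-\Pi_\ep y\|\le\ep\|y'\|$. As $\rho_\ep$ is constant on each cell, $\|\rho_\ep-\rho\|\ge\|\rho-\Pi_\ep\rho\|$, which gives the lower bound. Finally, Theorem \ref{lipschitz}(a) shows that $\rho'\ne0$ if a positive mass switches before $T$.
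\end{proof}

Uniqueness here concerns $\rho$, and hence $V$; we do not claim that the plan is unique. The order $1/2$ in (a) is attained in Example \ref{kink}.

\appendix
\section{On the sharpness of the hypotheses and of the estimates}\label{app}

All the examples are set on the square, with the conventions stated before Theorem \ref{universal}.

\begin{example}[semicontinuity is needed]\label{lsc}
Let $C=1/(\tau-t)+\mathbf 1_{\{\tau\le1/2\}}$ on the edges leaving $o$, and $C=1/(\tau-t)$ on the other two. This cost satisfies $(i)$ and $(ii)$ of \cite{BM} as literally stated. An agent must minimize $W(t)+\mathbf 1_{\{t\le1/2\}}$, whose infimum $4$ is not attained. So there is no equilibrium.
\end{example}

\begin{example}[an explicit Lipschitz equilibrium]\label{explicit}
Let
\[
C(p,q,t,\tau,\rho)=\frac1{\tau-t}+\int_t^\tau\rho_p(s)\,ds.
\]
This cost decreases in $\tau$. It has the form \eqref{model}, with $f_p=x_p$ for $p\ne\bar p$ and $f_{\bar p}=0$. For $x,y\in\Delta$ we have $(x_{\bar p}-y_{\bar p})^2\le3\sum_{p\ne\bar p}(x_p-y_p)^2$, so \eqref{strong} holds with $\alpha=1/4$. Define the nondecreasing function
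\[
F(t)=\min\Big\{1,\max\Big\{0,\tfrac23\big(1+W'(t)\big)\Big\}\Big\}.
\]
Let the first switching instant have distribution function $F$, and let the agents choose $a$ or $b$ independently with equal probability. Then $\rho_o=1-F$ and $\rho_a=\rho_b=F/2$ on $[0,1)$. On either route, the cost of a first switch at $t$ has derivative $W'+1-\frac32F$. This vanishes on the interval $Y=\{-1\le W'\le\frac12\}$, which is the support of $dF$. It is negative to the left of $Y$ and positive to the right. So $\rho$ is the unique equilibrium, and $\varphi_{o,a}(0)=\varphi_{o,b}(0)=Y$. Since $W''>0$, the mass has corners at the endpoints of $Y$. It jumps at $T$.
\end{example}

\begin{example}[the order $1/2$ is sharp]\label{kink}
In Example \ref{explicit}, add $2|t-\frac12|$ to the cost of both edges entering $\bar p$. The game is still $\frac14$-monotone, and $J$ is Lipschitz in time. For any $\rho$, a first switch at $t$ costs $W(t)+2|t-\frac12|$ plus a $1$-Lipschitz function of $t$. The only minimizer is $t=\frac12$, so the equilibrium has $\rho_o=\mathbf 1_{[0,1/2)}$. If $\ep=1/m$ with $m$ odd, then $\frac12$ is the midpoint of a cell. Every $\ep$-equilibrium then satisfies $\|\rho_\ep-\rho\|\ge\frac12\sqrt\ep$.
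\end{example}

\begin{example}[increasing costs do not give uniqueness]\label{nonunique}
We take the cost of \cite[Appendix B]{BM}, with positive constants added to the numerator so that (A1) holds:
\[
C(p,q,t,\tau,\rho)=\frac{\bar C_{pq}}{\tau-t},\qquad\bar C_{pq}=\beta_{pq}+c_p\int_0^1\rho_p\,ds+c_q\int_0^1\rho_q\,ds.
\]
Let $(c_o,c_a,c_b,c_{\bar p})=(48,4,6,1)$. List the edges in the order $oa$, $a\bar p$, $ob$, $b\bar p$, and let $\beta=(1,141,184,8)$. The best cost through $q\in\{a,b\}$ is $S_q^2$, where $S_q=\bar C_{oq}^{1/2}+\bar C_{q\bar p}^{1/2}$. It is attained at $t=\bar C_{oq}^{1/2}/S_q$.

If all agents move to $a$ at time $1/4$, then $\bar C=(16,144,196,8)$. So $S_a=16<14+\sqrt8=S_b$, and the best response is to move to $a$ at time $4/16$. If all agents move to $b$ at time $5/6$, then $\bar C=(41,141,225,9)$. So $S_b=18<\sqrt{41}+\sqrt{141}=S_a$, and the best response is to move to $b$ at time $15/18$. Both evolutions are equilibria, although the cost of each edge increases strictly with the mean masses at its two ends.
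\end{example}

\end{document}
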